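# Temperature monotonicity of the structure function for the one-dimensional one-component log-gas

Claude

*Autonomous unpublished manuscript*

> The structure function $S(k;\beta)$ of the infinite one-dimensional one-component log-gas at unit density is studied as a function of the inverse temperature. We prove that, for each fixed $k$ which is not a multiple of $2\pi$, the product $\beta S(k;\beta)$ is strictly increasing on $0<\beta<\infty$. It rises from zero to the value belonging to the harmonic crystal. The exact results at $\beta=1,2,4$ therefore give bounds at every other temperature. The proof goes through a monotonicity property of the exponentially weighted time average of a nearest neighbour random walk, obtained from the planarity of its trajectories. We also prove that the polynomials in the small $k$ expansion of $S(k;\beta)$ have coefficients of alternating sign in every degree, as Forrester, Jancovici and McAnally observed up to degree 9.

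## 1. Introduction

Place $N$ unit charges at angles $\theta_1,\dots,\theta_N$ on a circle of circumference $N$, and let them repel through the logarithmic potential. At inverse temperature $\beta$ a configuration has weight proportional to

$$\prod_{1\le j<l\le N}|e^{i\theta_l}-e^{i\theta_j}|^\beta. \tag{1.1}$$

As $N\to\infty$ the positions converge to a stationary point process $\{s_i\}$ of unit density on the line, known in random matrix theory as $\mathrm{Sine}_\beta$ [9, 14]. Our results concern this infinite system. Its structure function is the Fourier transform of the density-density correlation, so that

$$\mathrm{Var}\sum_i\varphi(s_i)=\frac1{2\pi}\int_{-\infty}^\infty|\hat\varphi(k)|^2S(k;\beta)\,dk \tag{1.2}$$

for piecewise continuous $\varphi$ of compact support. Since $S$ is even we take $k>0$, and we write

$$x=\frac\beta2,\qquad \tau=\frac k{2\pi},\qquad y=\frac{k}{\pi\beta},\qquad f(k;\beta)=\frac{\pi\beta}{k}S(k;\beta). \tag{1.3}$$

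Elementary formulas for $S$ are classical at $\beta=1,2,4$ [11], and Ha [6] found a multiple integral for rational $\beta$. From the latter, Forrester, Jancovici and McAnally [5] derived a functional equation relating $\beta$ to $4/\beta$. They proposed the expansion

$$f(k;\beta)\sim1+\sum_{r\ge1}p_r(x)y^r,\qquad k\to0^+, \tag{1.4}$$

with $p_r$ a polynomial of degree $r$, and on this basis determined $p_1,\dots,p_9$. Further work on these polynomials can be found in [15, 4]. More recently Qu and Valkó [13] represented the pair correlation for all $\beta>0$, and Assiotis [2] found its leading large distance form. Li, Qu, Valkó and Virág [10] proved it analytic in $\beta$.

Much of the work in [5] goes into computing $\partial S/\partial\beta$ at $\beta=2$ and $\beta=4$. These derivatives serve there as interpolation data, but they also raise the question of whether the temperature dependence has a definite direction. For $S$ itself it does not: $S$ behaves as $k/\pi\beta$ at small $k$, whereas $S(2\pi;1)<S(2\pi;2)$. The more natural quantity is $\beta S(k;\beta)$, the static response of the density to a weak external potential of wave number $k$. We ask whether heating the gas weakens this response at every wavelength and every temperature.

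The answer is yes. We will prove that **for $k>0$ not a multiple of $2\pi$, and all $0<\beta_1<\beta_2<\infty$,**

$$0<\beta_1S(k;\beta_1)<\beta_2S(k;\beta_2)<\frac{2\tau^2}{\{\tau\}(1-\{\tau\})}, \tag{1.5}$$

where $\{\tau\}$ is the fractional part of $\tau$. The outer members are the limits of $\beta S(k;\beta)$ as $\beta\to0$ and $\beta\to\infty$. Multiples of $2\pi$ are excluded because $S$ can be infinite there, as $S(2\pi;4)$ is.

The closest earlier inequalities known to us are those of Jiang and Matsumoto [7]. Their results show that for $1\le l\le N$ the mean of $|\sum_je^{il\theta_j}|^2$ is at most $2l/\beta$ when $\beta\le2$, and at least $2l/\beta$ when $\beta\ge2$. In the thermodynamic limit this corresponds to the case of (1.5) in which $k<2\pi$ and one of the two couplings equals 2. Najnudel and Virág [12] bounded the number variance for all $\beta$, with constants depending on $\beta$. We know of no previous comparison of $S(k;\beta)$ at two arbitrary temperatures.

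Our second result confirms in all degrees a pattern noticed in [5]:

$$(-1)^rp_r(-x)\ \text{ has degree }r\text{, and all its }r+1\text{ coefficients are positive.} \tag{1.6}$$

In Section 2 we express $S(k;\beta)$ through a random walk. The walk and its relation to the log-gas are due to [10]. In Section 3 we prove the analogue of (1.5) for walks on a finite set with arbitrary holding times. This requires two sign properties, whose derivations are given in Appendices A and B. The passage to the log-gas is made in Section 4, and Section 5 treats the limiting and special values of $\beta$. In Section 6 we prove (1.6). The final section collects the results and comments on finite $N$.

## 2. $S(k;\beta)$ in terms of a random walk

Let $X_t$ be the continuous time walk on $\{0,1,2,\dots\}$ which jumps from $j\ge1$ to each of $j\pm1$ at rate $j^2$, and is absorbed at 0. Its steps are those of a simple random walk, so absorption occurs after finitely many jumps. With $\mathbb P_j$ the law of the walk started at $j$, put

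$$T=\int_0^\infty xe^{-xt}X_t\,dt,\qquad F_j(\tau)=\mathbb P_j(T\le\tau). \tag{2.1}$$

The temperature enters only through the weight $xe^{-xt}$.

For $\lambda>0$ let $\alpha_\lambda(t)$, $t\le0$, be the solution of

$$d\alpha_\lambda=\tfrac{\beta\lambda}4e^{\beta t/4}dt+\mathrm{Re}\big[(e^{-i\alpha_\lambda}-1)\,dZ\big],\qquad\alpha_\lambda(-\infty)=0, \tag{2.2}$$

where the real and imaginary parts of $Z$ are independent standard Brownian motions. We require three published facts.

1. The number of particles in an interval of length $\lambda/2\pi$ has the law of $\lfloor\alpha_\lambda(0)/2\pi+V\rfloor$, with $V$ independent and uniform on $[0,1]$. See [9] and [10, eq. (12)].
2. The variable $\alpha_\lambda(t)$ has the law of $\alpha_{\lambda e^{\beta t/4}}(0)$, and has mean $\lambda e^{\beta t/4}$ [10, Prop. 7].
3. For $j\ge1$, by [10, Prop. 4] (where the walk runs at half our speed),

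$$\mathbb E\,e^{ij\alpha_\lambda(0)}=\mathbb E_j\,e^{i\lambda T}. \tag{2.3}$$

Given $\alpha=\alpha_\lambda(0)$, the particle number has mean $\alpha/2\pi$ and variance $\sum_{j\ge1}(1-\cos j\alpha)/\pi^2j^2$. The Itô isometry gives

$$\mathrm{Var}\,\alpha=2\int_{-\infty}^0\mathbb E\big(1-\cos\alpha_\lambda(t)\big)dt=\frac4x\int_0^1\mathbb E_1(1-\cos\lambda sT)\,\frac{ds}s.$$

The number variance is therefore

$$\Sigma^2=\frac1{\pi^2}\sum_{j\ge1}\frac{\mathbb E_j(1-\cos\lambda T)}{j^2}+\frac1{\pi^2x}\int_0^\infty(1-\cos\lambda\tau)\,\frac{1-F_1(\tau)}{\tau}\,d\tau, \tag{2.4}$$

a formula noted in [10, Remark 21].

For a sequence $h$ write $(\Delta h)_j=\sum_{i\sim j}(h_i-h_j)$, the sum being over the neighbours of $j$ in the state space. We show in Appendix A that for $j\ge1$ the function $F_j$ is absolutely continuous, and that its density $g_j$ satisfies

$$x\,m_j\,(j-\tau)\,g_j(\tau)=(\Delta F)_j(\tau),\qquad\tau>0,\ \tau\neq j, \tag{2.5}$$

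with $m_j=j^{-2}$.

According to (1.2), $\Sigma^2=\pi^{-2}\int_0^\infty(1-\cos\lambda\tau)\tau^{-2}S\,d\tau$. Knowledge of this for all $\lambda$ determines the spectral measure, by uniqueness in the Lévy–Khintchine formula. Comparison with (2.4) thus gives

$$\Psi(\tau;x):=\frac{\beta S(k;\beta)}{2\tau^2}=\frac{1-F_1(\tau)}\tau+x\sum_{j\ge1}\frac{g_j(\tau)}{j^2}. \tag{2.6}$$

In particular $\Psi>0$, since $T$ is unbounded under $\mathbb P_1$.

Now let $\tau$ be non-integer. Using (2.5) and $F_0=1$, and then summing by parts, we obtain

$$\Psi(\tau;x)=\sum_{j\ge0}\frac{(\Delta F)_j(\tau)}{j-\tau}=\sum_{j\ge0}d_jF_j(\tau), \tag{2.7}$$

where $d$ is the result of applying $\Delta$ to the sequence $1/(j-\tau)$:

$$d_0=\frac1{\tau(1-\tau)},\qquad d_j=\frac2{(j-1-\tau)(j-\tau)(j+1-\tau)}\quad(j\ge1). \tag{2.8}$$

The last series in (2.7) converges absolutely. As $T$ is almost surely continuous in $x$ and has no atom at $\tau$, the series is jointly continuous in $x>0$ and non-integer $\tau>0$. This continuous version of $S$ is the one meant in (1.5).

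## 3. Walks on a finite set

In this section the state space is $J=\{0,\dots,R\}$ with $R\ge1$, and $m_0,\dots,m_R$ are arbitrary positive numbers with sum $M$. The walk jumps from $j$ to each of its neighbours at rate $1/m_j$. We again define $T$ and $F_j$ by (2.1). Absolute continuity and (2.5) now hold for every $j\in J$ (Appendix A). For non-integer $\tau\in(0,R)$ set

$$\Psi_R(\tau;x)=x\sum_{j\in J}m_jg_j(\tau)=\sum_{j\in J}\frac{(\Delta F)_j(\tau)}{j-\tau}. \tag{3.1}$$

This is $xM$ times the density of $T$ for the walk in equilibrium. We will prove that

$$\Psi_R(\tau;x)\ge\Psi_R(\tau;a)\qquad\text{whenever }x>a>0. \tag{3.2}$$

The first ingredient is derived in Appendix A. At each non-integer point $\tau\in(0,R)$,

$$\frac{g_j(\tau)}{|j-\tau|}\ \text{ is non-decreasing in }j\text{ for }j<\tau,\text{ and non-increasing for }j>\tau. \tag{3.3}$$

The second ingredient concerns a particle driven by the walk against a friction $a$. Fix $\tau$ and $a$, and put

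$$n=\lfloor\tau\rfloor,\qquad b_j=j-\tau,\qquad J_-=\{0,\dots,n\},\qquad J_+=\{n+1,\dots,R\}.$$

The position $\xi_t$ of the particle obeys

$$\dot\xi_t=B_{X_t}(\xi_t),\qquad B_j(\xi):=b_j-a\xi. \tag{3.4}$$

Start from $(\xi,j)$ with $\xi\le0$, and let $\sigma=\inf\{t\ge0:\xi_t>0\}$. Then $X_\sigma\in J_+$. Given a non-increasing function $\phi$ on $J_+$ and a constant $c\ge0$, define

$$v_j(\xi)=\mathbb E_{\xi,j}\big[\phi_{X_\sigma}-c\,\sigma\big],\qquad\xi\le0. \tag{3.5}$$

The following three properties are proved in Appendix B.

**(a)** Each $v_j$ is continuously differentiable on $(-\infty,0]$, and $u_j=v_j'$ satisfies

$$m_jB_ju_j+(\Delta v)_j=c\,m_j,\qquad u_j(\xi)=\mathbb E_{\xi,j}\big[e^{-a\sigma}u_{X_\sigma}(0)\big]. \tag{3.6}$$

**(b)** We have $v_0(0)\le v_1(0)\le\dots\le v_n(0)$.

**(c)** Denote by $\omega_j$ the function $u_j$ in the case $\phi=0$, $c=1$. Then $\omega_j\ge0$. Suppose $\xi<0$, and let $h$ be a non-negative vector such that $h_j/B_j(\xi)$ is non-increasing over those $j$ with $B_j(\xi)>0$. Then

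$$\sum_jm_jh_ju_j(\xi)\ge c\sum_jm_jh_j\,\omega_j(\xi). \tag{3.7}$$

The reflection $(\xi,j,\tau)\mapsto(-\xi,R-j,R-\tau)$ preserves the class of models. It gives corresponding statements on $\xi\ge0$, where the exit occurs in $J_-$ and the data $\phi$ are non-decreasing on $J_-$. The differential equation in (3.6) keeps its form, while the left side of (3.7) becomes non-positive.

We now join the two half-lines. Start the particle at $(0,j)$, and let it run until it first returns to the origin and crosses it. Write $\Pi_{ji}$ for the probability that the walk is then at $i$, and $t_j>0$ for the mean time taken. The stochastic matrix $\Pi$ leads from $J_-$ to $J_+$ and from $J_+$ to $J_-$. All these transitions have positive probability, because the walk can wait at $j$, move quickly to $i$, and stay there. Hence $\Pi$ is irreducible. With $\nu$ its invariant distribution, choose

$$c=\frac{\sum_j\nu_j/|b_j|}{\sum_j\nu_jt_j}>0,\qquad e_j=\frac1{|b_j|}-c\,t_j.$$

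The matrix $1-\Pi$ is invertible on vectors of $\nu$-mean zero, and $e$ is such a vector. Therefore

$$\phi=\lim_{s\uparrow1}\sum_{l\ge0}s^l\,\Pi^le\quad\text{exists, and}\quad\phi-(\Pi\phi-c\,t)=\frac1{|b|}. \tag{3.8}$$

Let $\mathcal C$ be the closed convex cone of vectors which are non-decreasing on $J_-$ and non-increasing on $J_+$. Clearly $1/|b|\in\mathcal C$. Property (b) and its reflection show that $-t\in\mathcal C$ and $\Pi\mathcal C\subset\mathcal C$. It follows that $\phi\in\mathcal C$.

We may thus use this $\phi$ and $c$ to define $v$ by (3.5) on $\xi<0$, and by its reflection on $\xi>0$. For $j\in J_+$ we have $v_j(0^-)=\phi_j$ and $v_j(0^+)=(\Pi\phi-ct)_j$. For $j\in J_-$ the two limits are interchanged. In both cases (3.8) reads

$$v_j(0^-)-v_j(0^+)=\frac1{b_j}. \tag{3.9}$$

The function $v$ solves a Poisson equation at friction $a$. Following a standard method for comparing Markov processes, we test it against the equilibrium state at friction $x\ge a$. With $F$ and $g$ computed at the parameter $x$, put

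$$h_j(\xi)=x\,g_j(\tau+x\xi),\qquad W_j(\xi)=(\Delta F)_j(\tau+x\xi).$$

Each $h_j$ is a probability density. Each $W_j$ is absolutely continuous with compact support, and $W'=\Delta h$. By (2.5) we also have $W_j=m_j(b_j-x\xi)h_j$ almost everywhere, including at $\xi=0$. The symmetry of $\Delta$ and (3.6) then give

$$\frac d{d\xi}\sum_jW_jv_j=\sum_jh_j(\Delta v)_j+\sum_jm_j(b_j-x\xi)h_ju_j=c\sum_jm_jh_j-(x-a)\,\xi\sum_jm_jh_ju_j.$$

Integrate this over both half-lines. By (3.9) and (3.1), the left side contributes $\sum_jW_j(0)/b_j=\Psi_R(\tau;x)$. The choice $x=a$ shows that $cM=\Psi_R(\tau;a)$, and so in general

$$\Psi_R(\tau;x)-\Psi_R(\tau;a)=-(x-a)\int_{-\infty}^\infty\xi\sum_jm_jh_j(\xi)u_j(\xi)\,d\xi. \tag{3.10}$$

It remains to check that $h$ satisfies the hypothesis of (c) for almost every $\xi<0$. If $\tau+x\xi<0$ then $h=0$. Otherwise, note that $B_j(\xi)>0$ implies $j>\tau+x\xi$, and that

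$$\frac{h_j}{B_j}=\frac{x\,g_j(\tau+x\xi)}{j-(\tau+x\xi)}\left(1+\frac{(x-a)|\xi|}{B_j}\right).$$

Both factors are non-negative and non-increasing in $j$, the first by (3.3). Hence (3.7) applies. By reflection, $\sum_jm_jh_ju_j\le0$ for almost every $\xi>0$.

The integrand in (3.10) is thus non-positive, which proves (3.2). Keeping the term $j=0$ on the right of (3.7) gives the sharper statement

$$\Psi_R(\tau;x)-\Psi_R(\tau;a)\ge(x-a)\,\Psi_R(\tau;a)\,\frac{m_0}M\int_{-\tau/x}^0|\xi|\,h_0(\xi)\,\omega_0(\xi)\,d\xi. \tag{3.11}$$

## 4. The limit $R\to\infty$

Fix a non-integer $\tau>0$, let $R\ge n+2$, and choose

$$m_0=R,\qquad m_j=j^{-2}\quad(1\le j\le R). \tag{4.1}$$

Started at $j$, this walk can be made to agree with that of Section 2 until it reaches 0 or $R$. It reaches $R$ first with probability $j/R$. If it reaches 0 first, it remains there for a time exceeding $\sqrt R$ with probability tending to one. The rest of its history then contributes at most $Re^{-x\sqrt R}$ to $T$. Consequently its distribution functions $F_j^R(\tau)$ tend to $F_j(\tau)$ for each $j\ge0$.

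Summation by parts in (3.1) gives

$$\Psi_R(\tau;x)=\sum_{j<R}d_jF_j^R(\tau)+O(R^{-2}).$$

By (2.7) and dominated convergence, $\Psi_R\to\Psi$. Thus (3.2) already shows that $\beta S(k;\beta)$ is non-decreasing.

To obtain strict inequality we will show that

$$\omega_0(\xi)\ge\delta>0,\qquad-\tau/a\le\xi\le0, \tag{4.2}$$

with $\delta$ independent of $R$.

When $\phi=0$ and $c=1$ we have $v_n(0)=-t_n$ and $v_j(0)=0$ for $j>n$. The first equation of (3.6) then gives

$$\omega_{n+1}(0)=\frac{m_{n+1}+t_n}{m_{n+1}b_{n+1}}\ge t_n.$$

With probability $2^{-n}$ the walk descends directly from $n$ to 0, where it waits for a mean time $R$. No exit can occur meanwhile, so $t_n\ge2^{-n}R$.

Next start at $(\xi,0)$ with $\xi$ as in (4.2). The particle cannot pass to the left of $-\tau/a$, since $B_j(-\tau/a)=j\ge0$. With probability at least $1/(2R)$ the walk leaves 0 before time 1. Then, with a positive conditional probability independent of $R$, it climbs directly to $n+1$ within unit time and stays there for a time $\tau/(ab_{n+1})$. On this event

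$$X_\sigma=n+1,\qquad\sigma\le2+\tau/(ab_{n+1}).$$

Substitute these estimates in the second equation of (3.6), recalling that $\omega\ge0$. The factors $R$ and $1/R$ cancel, and (4.2) follows.

Finally, as $R\to\infty$ we have $m_0/M\to1$ and

$$\int_{-\tau/x}^0|\xi|\,h_0(\xi)\,d\xi=\frac1x\,\mathbb E_0\max(\tau-T,0)\longrightarrow\frac\tau x.$$

The limit of (3.11) is therefore

$$\Psi(\tau;x)-\Psi(\tau;a)\ge(x-a)\,\frac{\delta\tau}x\,\Psi(\tau;a)>0,\qquad x>a. \tag{4.3}$$

In view of (2.6), this is the middle inequality of (1.5).

## 5. Limiting and special values of $\beta$

As $x\to0$ we have $T\to0$ almost surely, so $F_j(\tau)\to1$ for every $j$. As $x\to\infty$ we have $T\to X_0$, so $F_j(\tau)$ tends to 1 for $j\le n$ and to 0 for $j>n$. The sums of the $d_j$ telescope:

$$\sum_{j\ge0}d_j=0,\qquad\sum_{j\le n}d_j=\frac1{n+1-\tau}+\frac1{\tau-n}.$$

Hence (2.7) gives

$$\lim_{\beta\to0}\beta S(k;\beta)=0,\qquad\lim_{\beta\to\infty}\beta S(k;\beta)=\frac{2\tau^2}{\{\tau\}(1-\{\tau\})}. \tag{5.1}$$

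Together with (4.3), this completes the proof of (1.5). For $k<2\pi$ the second limit is the harmonic crystal value given in [5, Section 5].

The classical evaluations [11] are

$$S(k;1)=\begin{cases}2\tau-\tau\log(1+2\tau),&\tau\le1,\\[2pt] 2-\tau\log\dfrac{2\tau+1}{2\tau-1},&\tau\ge1,\end{cases}\qquad S(k;4)=\begin{cases}\dfrac\tau2-\dfrac\tau4\log|1-\tau|,&\tau\le2,\\[2pt] 1,&\tau\ge2,\end{cases}$$

and $S(k;2)=\min(\tau,1)$. Each can be inserted in (1.5) to give an upper bound at smaller $\beta$ and a lower bound at larger $\beta$. For example, when $0<k<2\pi$,

$$\begin{aligned}1-\tfrac12\log(1+2\tau)&<f(k;\beta)<1,&&1<\beta<2,\\ 1&<f(k;\beta)<1-\tfrac12\log(1-\tau),&&2<\beta<4,\\ 1-\tfrac12\log(1-\tau)&<f(k;\beta)<\frac1{1-\tau},&&\beta>4.\end{aligned} \tag{5.2}$$

Each of these bounds is attained in the limit at the corresponding end of the range of $\beta$.

## 6. Signs in the small $k$ expansion

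We return to the walk of Section 2. Regard $F_j$ as a function of $y=\tau/x$, and let a prime denote $d/dy$. For $0\le y<1/x$, equation (2.5) becomes

$$(j-xy)F_j'=j^2(\Delta F)_j,\qquad F_0=1,\qquad F_j(0)=0\quad(j\ge1). \tag{6.1}$$

Repeated differentiation shows that each $F_j$ is smooth up to $y=0$, with $F_j=y^j+O(y^{j+1})$.

Two walks started at different points can be coupled so as to stay ordered. Hence $F_j\le F_i$ for $j\ge i$. It follows that $f=\tau\sum_jd_jF_j$ has an asymptotic expansion (1.4), which may be computed term by term. From here on all functions are treated as formal power series in $y$.

Since $\sum_j(\Delta F)_j=0$, equations (2.7) and (6.1) give

$$f=\sum_{j\ge1}\frac{j}{j-\tau}(\Delta F)_j=\sum_{j\ge1}G_j,\qquad G_j:=\frac{F_j'}j=y^{j-1}+O(y^j).$$

We make two changes of basis, after which $f$ is given by a single component of a system with coefficients of one sign.

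Define a linear functional $\ell$ on power series in an auxiliary variable $z$ by $\ell[z^j]=G_j$ for $j\ge1$ and $\ell[1]=0$. The derivative of (6.1) states that

$$\frac d{dy}\,\ell\big[(z\partial_z-xy)P\big]=\ell\big[z\partial_z(1-z)^2\partial_zP\big]$$

for $P=z^j$, and hence for every series $P(z)$. In the variable $w=z/(1-z)$ we have $z\partial_z=w(1+w)\partial_w$ and $(1-z)^2\partial_z=\partial_w$. The series $Q_i=\ell[w^i]$ therefore satisfy

$$\big[iQ_{i+1}+(i-xy)Q_i\big]'=i(i-1)(Q_i+Q_{i-1}),\qquad i\ge1, \tag{6.2}$$

with $Q_1=f$ and $Q_i=y^{i-1}+O(y^i)$.

Put $N_0=1$ and $N_i=Q_i^{(i-1)}/(i-1)!$ for $i\ge1$, so that $N_i(0)=1$ for all $i$. Differentiating (6.2) a further $i-1$ times gives

$$(i-xy)N_i'-iN_{i-1}'=i(i-1+x)N_i-i^2N_{i+1}. \tag{6.3}$$

Now define $\Lambda$ on polynomials in $s$ by $\Lambda[s^i]=N_i$, and let $\Lambda'[s^i]=N_i'$. With $D=s\partial_s$, equation (6.3) is equivalent to

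$$\Lambda'\big[((s-1)\partial_s-xy)P\big]=\Lambda\big[((1-s)D^2+(x-1)D)P\big].$$

Choose $P=(s-1)^j$ and write $\chi_j=\Lambda[(s-1)^j]$. Then $\chi_0=1$, $\chi_1=f-1$ and $\chi_j(0)=0$ for $j\ge1$. Moreover

$$-(j-xy)\chi_j'=j^2\chi_{j+1}+j(2j-x)\chi_j+j(j-x)\chi_{j-1},\qquad j\ge1. \tag{6.4}$$

Setting $\chi_j=\sum_rc_{j,r}(-y)^r$, we arrive at

$$j(r+1)\,c_{j,r+1}=j^2c_{j+1,r}+\big(2j^2-(j+r)x\big)c_{j,r}+j(j-x)\,c_{j-1,r},\qquad j\ge1, \tag{6.5}$$

with $c_{0,r}=\delta_{r0}$ and $c_{j,0}=\delta_{j0}$. The polynomials sought are $p_r=(-1)^rc_{1,r}$.

By induction, each $c_{j,r}$ is a polynomial in $-x$ of degree at most $r$ with non-negative coefficients. We have $c_{1,1}=1-x$. Also, $(r+1)c_{1,r+1}$ dominates $(2-(r+1)x)c_{1,r}$ coefficient by coefficient in powers of $-x$. All $r+1$ coefficients of $c_{1,r}$ are therefore positive, which proves (1.6).

As a check, (6.5) yields

$$p_1=x-1,\quad p_2=(x-1)^2,\quad p_3=(x-1)\big(x^2-\tfrac{11}6x+1\big),\quad p_4=(x-1)^2\big(x^2-\tfrac32x+1\big),$$

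in agreement with [5].

## 7. Conclusion

For each $k>0$ which is not a multiple of $2\pi$, we have shown that $\beta\mapsto\beta S(k;\beta)$ is a continuous increasing bijection

$$(0,\infty)\longrightarrow\left(0,\ \frac{2\tau^2}{\{\tau\}(1-\{\tau\})}\right).$$

The response at any one such wave number therefore determines the temperature. The power of $\beta$ cannot be lowered, because (5.1) shows that $\beta^\gamma S(k;\beta)\to0$ as $\beta\to\infty$ whenever $\gamma<1$.

Substitution in (1.2) gives a statement about linear statistics. Let $\varphi$ be piecewise continuous with compact support, and not zero almost everywhere. Then

$$\beta\,\mathrm{Var}\sum_i\varphi(s_i)\quad\text{is strictly increasing in }\beta>0. \tag{7.1}$$

This applies in particular to the number variance of an interval of any length.

The upper bound in (1.5), taken alone, can be anticipated from the Calogero–Sutherland interpretation of (1.1). One divides the $f$-sum rule by the least excitation energy at momentum $k$. That argument does not compare two finite temperatures.

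The inequality (3.2) contains a known special case. For $R=1$ the equilibrium law of $T$ is a beta distribution, and

$$\Psi_1(\tau;x)=\frac{\Gamma(A_0+A_1+1)}{\Gamma(A_0+1)\Gamma(A_1+1)}\,\tau^{A_0-1}(1-\tau)^{A_1-1},\qquad A_j=\frac1{xm_j}.$$

Its monotonicity in $x$ is of the type studied for binomial probabilities by Alzer [1], who proves complete monotonicity in $1/x$.

Our proof does not cover finite $N$. There one would ask whether $\beta\,\mathbb E|\sum_je^{il\theta_j}|^2$ increases with $\beta$ for every integer $l\ge1$. It does for $l=1$, where it equals $2N/(N-1+2/\beta)$. The argument of Appendix B depends on the continuity of the trajectories in $\xi$, and we do not know a substitute for this at finite $N$.

## Appendix A

Here we derive (2.5) and (3.3). The first derivation applies to the walks of both Sections 2 and 3, with $j\ge1$ in the former case.

Start the walk at $j$. Its first jump occurs at an exponential time $s$, whose rate $r_j$ is the number of neighbours of $j$ divided by $m_j$. We have

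$$T-j=e^{-xs}(\tilde T-j),$$

where $\tilde T$ is independent of $s$ and is distributed as $T$ for a walk started at a randomly chosen neighbour of $j$.

The law of $T$ is therefore absolutely continuous apart from a possible atom at $j$, of mass $\mathbb P(\tilde T=j)$. But under $\mathbb P_i$ the only possible atom is at $i$, and this holds also for an absorbing state. The mass is thus zero.

The same decomposition gives

$$F_j(\tau)=\frac1{m_j}\sum_{i\sim j}\int_0^\infty e^{-r_js}F_i\big(j+e^{xs}(\tau-j)\big)\,ds. \tag{A.1}$$

Take the argument of $F_i$ as the integration variable. This shows that $F_j$ is continuously differentiable for $\tau>0$, $\tau\ne j$, and differentiation gives (2.5).

We turn to (3.3) for the finite walk. By reflection it suffices to treat $j>\tau$. In what follows $\tau$ varies, $b_j=j-\tau$, and a prime denotes $d/d\tau$. Put

$$H_j=\frac{g_j}{b_j}=\frac{(\Delta F)_j}{xm_jb_j^2},\qquad D_j=H_j-H_{j+1}.$$

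For $j\ge1$ the function $H_j$ is continuous and non-negative on $[0,j)$. It vanishes at $\tau=0$, because every $F_i(0)=0$.

On an interval $n<\tau<n+1$ we may differentiate $xm_jb_j^2H_j=(\Delta F)_j$ to obtain

$$xm_j\big(b_j^2H_j'-2b_jH_j\big)=(\Delta g)_j=\sum_{i\sim j}b_i(H_i-H_j)+H_j(\Delta b)_j.$$

Here $(\Delta b)_j=0$ for $0<j<R$, and $(\Delta b)_R=-1$. With $\kappa_j^\pm=b_{j\pm1}/(xm_jb_j^2)$, it follows that

$$H_j'=\frac{2H_j}{b_j}+\kappa_j^-D_{j-1}-\kappa_j^+D_j\quad(n<j<R),\qquad H_R'\le\frac{2H_R}{b_R}+\kappa_R^-D_{R-1}.$$

Two observations allow us to subtract consecutive relations. First, $\kappa_{n+1}^-D_n\ge0$, since $b_n<0$ and $H_n\le0\le H_{n+1}$. Second, $H_j/b_j-H_{j+1}/b_{j+1}\ge D_j/b_j$ for $j>n$. For $n<j<R$ we thus get

$$D_j'\ge\Big(\frac2{b_j}-\kappa_j^+-\kappa_{j+1}^-\Big)D_j+\mathbf 1_{j>n+1}\,\kappa_j^-D_{j-1}+\mathbf 1_{j+1<R}\,\kappa_{j+1}^+D_{j+1}. \tag{A.2}$$

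The coefficients in (A.2) are continuous on $[n,n+1)$, and the off-diagonal ones are non-negative. The fundamental matrix of the associated linear system therefore has non-negative entries. Hence, if $D_j\ge0$ for all $n<j<R$ at $\tau=n$, the same is true throughout the interval.

This initial condition holds for $n=0$. For larger $n$ it follows by continuity from the preceding interval. Induction on $n$ proves (3.3).

## Appendix B

Here we prove properties (a), (b) and (c) of Section 3. We refer to $j$ as the *row* of the point $(\xi,j)$.

The particle never moves to the left of $\min(\xi_0,-\tau/a)$, and in row $R$ it moves right with speed at least $b_R$. It follows that $\sigma$ has an exponential tail, uniformly for starting points in a bounded set. In particular $v$ is locally bounded.

**Regularity.** Drive two particles by the same walk, starting them at $\xi$ and $\xi-\epsilon$. Their separation at time $t$ is $\epsilon e^{-at}$. The strong Markov property at the exit time of the first particle gives

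$$v_j(\xi)-v_j(\xi-\epsilon)=\mathbb E_{\xi,j}\big[v_{X_\sigma}(0)-v_{X_\sigma}(-\epsilon e^{-a\sigma})\big]. \tag{B.1}$$

For $i\in J_+$, a particle started at $(-\epsilon,i)$ exits in row $i$ at time $\epsilon/b_i+O(\epsilon^2)$, unless the walk jumps first. Such a jump has probability $O(\epsilon)$. Thus $v_i(0)-v_i(-\epsilon)=O(\epsilon)$, and (B.1) shows that every $v_j$ is Lipschitz.

With continuity known, conditioning on the first jump gives the more precise statement

$$v_i(0)-v_i(-\epsilon)=\frac\epsilon{b_i}\Big(c-\frac{(\Delta v)_i(0)}{m_i}\Big)+o(\epsilon).$$

Divide (B.1) by $\epsilon$ and apply dominated convergence. We find that $v_j$ has a left derivative $u_j$ everywhere, given by the second formula in (3.6).

The same coupling, applied to that formula, shows that $u_j$ is Lipschitz. Hence $v_j$ is continuously differentiable. The Markov property over a short time now gives the first formula in (3.6) for $\xi<0$, and it extends to $\xi=0$ by continuity. This proves (a).

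**Reduction to a step function.** Consider first $\phi=0$, $c=1$. Moving the starting point to the right can only decrease $\sigma$, so $\omega\ge0$. Raising the starting row also decreases $\sigma$, under the coupling in which two walks stay ordered. This gives (b) in the present case.

A non-increasing $\phi$ is a constant plus a non-negative combination of step functions. By linearity it remains to treat

$$c=0,\qquad\phi_j=\mathbf 1_{j\le l},\qquad n<l<R. \tag{B.2}$$

In this case we must prove (b), and show that the left side of (3.7) is non-negative.

Draw a trajectory as a curve in the half-strip $(-\infty,0]\times[0,R]$, with a vertical unit step at each jump. Two such curves which intersect have a common point on some row. The crossing argument below is of the kind used for total positivity by Karlin and McGregor [8], and for planar hitting probabilities by Fomin [3].

When stopped at $\sigma$, both $v_{X_t}(\xi_t)$ and $e^{-at}u_{X_t}(\xi_t)$ are bounded martingales. Optional stopping has the following consequences.

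- From a point where $v<\gamma$, there is a trajectory along which $v<\gamma$ up to and including the exit. Otherwise, stopping when $v\ge\gamma$ first holds would contradict the martingale property. The same is true with the inequalities reversed.
- From a point where $u<0$, there is a trajectory along which $u<0$ up to and including the exit. We call such a trajectory *negative*.

At the left limits of the jumps, the corresponding weak inequalities hold by continuity.

**Monotonicity along the boundary.** Traverse the boundary of the half-strip from $(0,n)$ down to $(0,0)$, and then leftwards along row 0. We claim that $v$ does not increase along this route.

Suppose that $P$ precedes $P'$, and that $v(P)<\gamma<\gamma'<v(P')$. Since $0\le v\le1$, there is a curve from $P$ on which $v\le\gamma$, ending at an exit point $E$ above row $l$. There is also a curve from $P'$ on which $v\ge\gamma'$, ending at an exit point $E'$ in one of the rows $n+1,\dots,l$.

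The four points lie on the boundary in the cyclic order $E,E',P,P'$. The two curves must therefore intersect, which is impossible. This proves (b), and also gives

$$u_0(\xi)\ge0\qquad\text{for all }\xi\le0. \tag{B.3}$$

**The sign pattern of $u$.** For $j\in J_+$, (3.6) gives $u_j(0)=-(\Delta v)_j(0)/(m_jb_j)$. Using (B.2) and $v_n(0)\le1$, we find

$$u_j(0)\ge0\quad(n<j\le l),\qquad u_{l+1}(0)<0,\qquad u_j(0)=0\quad(j>l+1). \tag{B.4}$$

Every negative trajectory therefore ends at $(0,l+1)$. We establish three statements in turn.

*(i) If a negative trajectory starts at $(\xi_1,i)$ and has $B>0$ throughout, then $u_j(\xi_1)\le0$ for all $j\ge i$.*

The trajectory moves steadily to the right, and $u\le0$ on it. Start the process at $(\xi_1,j)$ with $j>i$, and stop it when it meets this trajectory or exits.

While it lies above the trajectory it also moves right, because $B_j$ increases with $j$. Since all steps have unit length, it cannot pass below the trajectory without meeting it. If it exits without meeting the trajectory, it does so above row $l+1$, where $u=0$. In either case $u\le0$ at the stopping time, and optional stopping gives (i).

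*(ii) If $B_j(\xi)\le0$, then $u_j(\xi)\ge0$.*

Suppose not, and take a negative trajectory from $(\xi,j)$. Between jumps $\dot B=-aB$, so the sign of $B$ changes only at jumps. At the exit $B>0$. There is therefore a last jump from a point with $B\le0$ to a point $(\xi_1,i)$ with $B>0$. Necessarily $i\ge1$, and $i$ is the lowest row in which $B(\xi_1)>0$.

Applying (i) to the remainder of the trajectory gives $u_{i'}(\xi_1)\le0$ for all $i'\ge i$. The inequality is strict for $i'=i$.

Now start the process at $(\xi_1,0)$, and stop it when it first crosses $\xi_1$ to the right. It is then in a row $i'\ge i$. It is in row $i$ with positive probability, since the walk may climb directly to $i$ and stay there. Optional stopping gives $u_0(\xi_1)<0$, contradicting (B.3).

*(iii) If $u_i(\xi)<0$, then $u_j(\xi)\le0$ for all $j\ge i$.*

By (ii), a negative trajectory from $(\xi,i)$ has $B>0$ throughout. Hence (i) applies.

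**Proof of (c).** Fix $\xi<0$. Sum the first equation of (3.6) over $j$, with $c=0$. This gives $\sum_jm_jB_ju_j=0$, and so by (ii)

$$\sum_{j:\,B_j>0}m_jB_ju_j\ge0. \tag{B.5}$$

If no $u_j$ is negative there is nothing to prove. Otherwise let $i$ be the lowest row with $u_i<0$. By (ii) we have $B_i>0$, and we put $\eta=h_i/B_i\ge0$.

Consider the rows with $B_j>0$. Below $i$ we have $u_j\ge0$ and $h_j\ge\eta B_j$. From $i$ upwards we have $u_j\le0$, by (iii), and $h_j\le\eta B_j$. In both cases $h_ju_j\ge\eta B_ju_j$. In the remaining rows $h_ju_j\ge0$, by (ii). Hence (B.5) gives

$$\sum_jm_jh_ju_j\ge\eta\sum_{j:\,B_j>0}m_jB_ju_j\ge0,$$

which completes the proof of (c).

## References

[1] H. Alzer, Complete monotonicity of a function related to the binomial probability, *J. Math. Anal. Appl.* **459** (2018), 10–15.

[2] T. Assiotis, BKT transition for $\mathrm{Sine}_\beta$, arXiv:2610.13484.

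[3] S. Fomin, Loop-erased walks and total positivity, *Trans. Amer. Math. Soc.* **353** (2001), 3563–3583.

[4] P. J. Forrester, Differential identities for the structure function of some random matrix ensembles, arXiv:2006.00668.

[5] P. J. Forrester, B. Jancovici and D. S. McAnally, Analytic properties of the structure function for the one-dimensional one-component log-gas, *J. Stat. Phys.* **102** (2001), 737–780; arXiv:cond-mat/0002060.

[6] Z. N. C. Ha, Fractional statistics in one dimension: view from an exactly solvable model, *Nucl. Phys. B* **435** (1995), 604–636.

[7] T. Jiang and S. Matsumoto, Moments of traces of circular beta-ensembles, *Ann. Probab.* **43** (2015), 3279–3336.

[8] S. Karlin and J. McGregor, Coincidence probabilities, *Pacific J. Math.* **9** (1959), 1141–1164.

[9] R. Killip and M. Stoiciu, Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles, *Duke Math. J.* **146** (2009), 361–399.

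[10] Y. Li, Y. Qu, B. Valkó and B. Virág, Analyticity of $\mathrm{Sine}_\beta$ pair correlations, arXiv:2611.26344.

[11] M. L. Mehta, *Random Matrices*, 2nd ed., Academic Press, 1991.

[12] J. Najnudel and B. Virág, Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

[13] Y. Qu and B. Valkó, On the pair correlation function of the $\mathrm{Sine}_\beta$ process, arXiv:2509.15446.

[14] B. Valkó and B. Virág, Continuum limits of random matrices and the Brownian carousel, *Invent. Math.* **177** (2009), 463–508.

[15] N. S. Witte and P. J. Forrester, Loop equation analysis of the circular $\beta$ ensembles, arXiv:1409.6038.
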